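# Exact detection boundaries for sparse segments under unspecified mixing noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Jeng and Li (2012) showed how to detect short shifted segments among $n$ observations when the noise is independent and its distribution is unspecified. We determine what is lost when false alarms must also be controlled uniformly over a class of dependent stationary noise. Power is evaluated at independent noise, for $n^{o(1)}$ segments of length $n^{o(1)}$ and a common height, which is fixed or, for smooth noise densities, tends to 0. Let $D$ be the Kullback–Leibler information per shifted observation and let $\ell_0=\log(n)/D$. Under $\rho$-mixing at any polynomial rate, the shortest detectable length is asymptotically $2\ell_0$, twice its value for known noise. We also give the boundary for every rate that satisfies a mild summability condition. For functions of a Markov chain that contracts in $L^2$ at rate $\exp(-\gamma k)$, up to a slowly diverging factor, the boundary is the median of $\ell_0$, $\log(n)/\gamma$ and $2\ell_0$. Nothing is lost if the chain is reversible, or if $\rho$-mixing is replaced by $\phi$-mixing. The lower bounds come from explicit noise sequences that imitate segments. A test based on runs of binned scores attains all the boundaries.

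*Keywords*: Detection boundary; Hidden Markov model; Maximal correlation; Robust segment detection; Spectral gap

## 1. Introduction

Copy number variants appear in sequencing data as short stretches of raised or lowered read depth. The noise in such data is hard to model. Its distribution changes with the technology, and neighbouring counts are dependent because they share reads and local artefacts. A stretch of high counts may therefore be either a variant or an excursion of the noise.

The usual model is
$$Y_i=\mu\,\mathbf 1\{i\in I_1\cup\dots\cup I_q\}+\xi_i,\qquad 1\le i\le n,\tag{1}$$
where $I_1,\dots,I_q$ are unknown disjoint intervals. For independent, identically distributed (IID) standard normal noise, short segments of length $\ell$ become detectable at $\mu^2\ell=2\log(n)$ (Arias-Castro *et al.*, 2005; Jeng *et al.*, 2010). Cai *et al.* (2012) allowed an unknown density $h$. They scanned local medians and gave the boundary $\mu^2\ell=\log(n)/\{2h(0)^2\}$ for the transformed data. Their discussion notes that read depth data can violate the IID assumption. Arias-Castro *et al.* (2018) showed that permutation and rank scans lose little or nothing in exponential families, again with an IID null hypothesis.

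For dependent noise, Enikeeva *et al.* (2020) found the exact boundary when the noise is Gaussian with known covariance: the long-run variance replaces the variance. Dette *et al.* (2020) treated unknown non-Gaussian dependence on scales polynomial in $n$. Köhne and Mies (2025) obtained rate optimal multiscale tests for sub-Gaussian noise and extended their calibration to time series. We know of no earlier sharp constant for short segments when the level must hold over a whole $\rho$-mixing or spectral gap class.

In this paper we find such constants. Write $\ell_0=\log(n)/D$ for the shortest detectable length under known IID noise. Under the assumptions of Section 2.1, with power evaluated at IID noise, the results are as follows.

| Level required over | Shortest detectable length |
|---|---|
| $\rho$-mixing, polynomial rate | $2\ell_0$ |
| $\rho$-mixing, rate $e^{-\gamma k}$ | $\ell_0+\min\{\ell_0,\ \log(n)/(2\gamma)\}$ |
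| Functions of a Markov chain, $L^2$ rate $e^{-\gamma k}$ | $\operatorname{median}\{\ell_0,\ \log(n)/\gamma,\ 2\ell_0\}$ |
| The same, with a reversible chain | $\ell_0$ |
| $\phi$-mixing, polynomial or faster rate | $\ell_0$ |

The factor 2 has a simple source. Each half of a segment occurs by chance with probability about $p=\exp(-\ell D/2)$. Maximal correlation bounds the chance that both halves occur together only by $p^2+\rho p$. If $\rho=n^{-o(1)}$, this is below $1/n$ only when $p$ itself is. We show that no other test does better. The loss cannot be seen in the long-run variance, because the least favourable noise that we construct is pairwise independent.

Several ingredients are classical. The use of long runs goes back to Erdős and Rényi (1970), and spectral bounds on runs to Ajtai *et al.* (1987). One of our rejection rules resembles the extremogram of Davis and Mikosch (2009). Deleting low order terms from a density to obtain limited independence is in the spirit of Alon *et al.* (2003). Bradley and Pruss (2009) built stationary sequences with limited independence for a different purpose. Our Markov construction adapts the age and residual life chains of renewal theory.

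Section 2 gives the test and the upper bounds. Section 3 gives the lower bounds and compares them with the local median boundary. Section 4 discusses the scope of the results, and Appendix A contains the proofs.

## 2. Data transformation and robust detection

### 2.1. Noise classes and signals

For a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$, let $\rho(k)$ be the largest correlation between a square integrable function of $(\xi_i)_{i\le0}$ and one of $(\xi_i)_{i\ge k}$. Let $\phi(k)$ be the supremum of $|P(B\mid A)-P(B)|$ over events $A$ of the former and $B$ of the latter.

Fix a non-increasing rate $r(k)\ge0$ with $r(0)=1$ and
$$\sum_{i\ge0}r(2^i)^{1/2}<\infty.\tag{2}$$
Decay like $\log^{-3}(k)$ is enough. Fix also $\gamma>0$ and any sequence $C_n\to\infty$ with $C_n=n^{o(1)}$. We consider four classes of stationary noise, with no restriction on marginal distributions.

* $\mathcal N_\rho$: $\rho(k)\le r(k)$ for all $k\ge1$.
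* $\mathcal N_\phi$: $\phi(k)\le r(k)$ for all $k\ge1$.
* $\mathcal N_M$: $\xi_i$ is a function of $S_i$, where $(S_i)$ is a stationary Markov chain on a standard Borel space whose kernel satisfies $\|\mathsf P^k\|\le C_ne^{-\gamma k}$ for all $k\ge1$. The norm is the operator norm on mean zero functions in $L^2$ of the stationary law.
* $\mathcal N_R$: the same, with $(S_i)$ reversible.

Given one of these classes $\mathcal N$, the null hypothesis $H_0$ says that $Y=\xi$ for some $\xi\in\mathcal N$. The alternative $H_1(\ell)$ is model (1) with IID noise of law $H$, with $1\le q\le\bar q$ and $\ell\le|I_j|\le L$ for all $j$. Let $H_\mu$ be the law of $\xi_1+\mu$ and let $\Lambda=dH_\mu/dH$. We assume one of two settings.

(A) $H$ and $\mu$ are fixed, and $D=\int\log\Lambda\,dH_\mu\in(0,\infty)$.

(B) $H$ is fixed and has a positive density $h$, with $(\log h)''$ bounded and continuous and with finite Fisher information $\mathcal I$. Here $0<\mu=\mu_n\to0$ and $D=\mu^2\mathcal I/2$.

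Setting (B) includes the normal, logistic, Cauchy and other $t$-distributions. With $\ell_0=\log(n)/D$, we assume throughout that
$$\bar q\to\infty,\qquad L\ge5\ell_0,\qquad \bar qL=n^{o(1)}.\tag{3}$$
The *critical length* $\ell^*$ equals $\ell_0$ for $\mathcal N_\phi$ and $\mathcal N_R$. For $\mathcal N_\rho$ and $\mathcal N_M$ it equals, respectively,
$$\ell_\rho=\min_{k\ge0}\left[k+\max\left\{\ell_0,\ \frac{2\log\{n\,r(k)\}}{D}\right\}\right],\qquad 
\ell_M=\operatorname{median}\left\{\ell_0,\ \frac{\log(n)}\gamma,\ 2\ell_0\right\}.\tag{4}$$
Both lie in $[\ell_0,2\ell_0]$. Only $k\le\ell_0=n^{o(1)}$ matters in the minimum, so a polynomial rate gives $\ell_\rho\sim2\ell_0$. For $r(k)=e^{-\gamma k}$, the minimum is attained, up to rounding, at $k=0$ or $k=\log(n)/(2\gamma)$. This gives the second row of the table.

### 2.2. Local score transformation

For a bin size $m\ge2$ and a function $\psi$, put $T=\lfloor n/m\rfloor$ and
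$$X_t=\sum_{i=(t-1)m+1}^{tm-1}\psi(Y_i),\qquad1\le t\le T.$$
One site is left between bins, so that reflection about it maps bins to bins. Given a threshold $z$, call bin $t$ *high* if $X_t\ge z$. Let $N_j(z)$ count the indices $t$ for which bins $t,\dots,t+j-1$ are all high. Under $H_0$, let $p_j=p_j(z)$ be the probability of such a run, with $p_0=1$.

Each class limits the probability of a long run in terms of shorter runs. Put $\theta_j=r(jm)$ for the two mixing classes and $\theta_j=(C_ne^{-\gamma m})^j$ for the two Markov classes.

**Lemma 1.** Under $H_0$, for all $i,j\ge1$,
$$p_{2i+j}\le p_i^2+\theta_jp_i\qquad\text{in }\mathcal N_\rho,\ \mathcal N_M\text{ and }\mathcal N_R,\tag{5}$$
$$p_{i+2}\le p_i(p_1+\theta_1)\qquad\text{in }\mathcal N_\phi,\tag{6}$$
$$p_{2i+2}\le\Big(\sum_{k=0}^i\theta_{i-k}\,p_k\Big)^2\qquad\text{in }\mathcal N_M,\tag{7}$$
$$p_{2i+j}\le p_i^2+\theta_jp_{2i}\qquad\text{in }\mathcal N_R.\tag{8}$$

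Let $\psi_1,\psi_2,\dots$ enumerate the step functions with finitely many rational break points and rational values. The next lemma, which is standard, shows that they retain almost all the information.

**Lemma 2.** Assume (A) or (B), and let the $\xi_i$ be IID with law $H$.

(a) For each $\delta\in(0,1)$ there are a function $\psi$ in the list, $\kappa>0$ and numbers $z_n$ such that, for large $n$ and all $w\ge1$,
$$P\Big\{\sum_{i\le w}\psi(\xi_i)\ge wz_n\Big\}\le e^{-(1-\delta)wD},\qquad P\Big\{\sum_{i\le w}\psi(\xi_i+\mu)<wz_n\Big\}\le e^{-\kappa wD}.$$

(b) If $wD\to\infty$, then $(wD)^{-1}\sum_{i\le w}\log\Lambda(\xi_i+\mu)\to1$ in probability.

### 2.3. Robust run detection

Fix an integer $J\ge3$. The *robust run detector* RRD$(J)$ carries out the following steps for each $\psi\in\{\psi_1,\dots,\psi_J\}$ and each $m\in[\log(n)/J^2,L]$ of the form $\lceil(1+1/J)^i\rceil$.

*Step 1*: call $z$ *regular* if $N_j(z)\le Tn^{-j/J}/4$ for $1\le j<J$.

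*Step 2*: call $K\le3J$ *forbidden* if one of the inequalities in lemma 1 for the class gives $p_K\le n^{-1-1/(2J)}$ when each $p_i$ on its right-hand side is replaced by $\bar p_i=n^{-\min(i,J-1)/J}$. Reject $H_0$ if $N_K(z)\ge1$ for some forbidden $K$ and regular $z$.

*Step 3*: let $K_0=J+2$ for $\mathcal N_\phi$ and $K_0=2J+1$ otherwise. Reject $H_0$ if $N_{K_0}(z)\ge\max\{1,N_J(z)/(5J)\}$ for some regular $z$.

Step 2 looks for a run that the noise could not have produced. Step 3 asks whether too large a proportion of very rare runs continue. The second rule is what handles slow mixing rates.

**Theorem 1.** Let $L=n^{o(1)}$. For each of the four classes and each $J\ge3$, the type I error of RRD$(J)$ tends to 0 uniformly over the class.

**Theorem 2.** Assume (A) or (B), and condition (3). For each of the four classes and each $\varepsilon\in(0,1)$ there is $J_0$ with the following property. If $J\ge J_0$ and $\ell\ge(1+\varepsilon)\ell^*$, the type II error of RRD$(J)$ tends to 0 uniformly over $H_1(\ell)$.

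Now reject whenever one of RRD$(3),\dots,$RRD$(J_n)$ rejects. If $J_n\to\infty$ slowly enough, depending only on the class and $L$, both theorems hold for this single test. It uses no knowledge of $H$, $\mu$, $\ell$ or $\varepsilon$.

## 3. Imitation of segments by dependent noise

Say that a stationary noise $\xi^*$, which may depend on $n$, *imitates* $H_1(\ell)$ if the total variation distance between the law of $(\xi_1^*,\dots,\xi_n^*)$ and some mixture of the laws in $H_1(\ell)$ tends to 0. If such a noise belongs to the null class, the two maximal error probabilities of any test sum to at least $1-o(1)$.

### 3.1. Lower bounds

**Theorem 3.** Assume (A) or (B), and condition (3). Let $\ell\le(1-\varepsilon)\ell_\rho$ with $\varepsilon\in(0,1)$ fixed. There is a noise $\xi^*$ that imitates $H_1(\ell)$ and belongs to $\mathcal N_\rho$ for large $n$. It has marginal law $H$, it is pairwise independent, and any $\lfloor(1-\varepsilon)\ell_0\rfloor$ consecutive coordinates are independent. If $\ell\le(1-\varepsilon)\ell_0$, it can be taken to be IID.

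The construction plants segments in IID noise and then deletes the low order interactions that they create. The deleted terms are too small to be seen in $n$ observations, and the remaining terms have small maximal correlation.

**Theorem 4.** Assume (A) and condition (3). Let $\ell\le(1-\varepsilon)\min\{\log(n)/\gamma,\,2\ell_0\}$ with $\varepsilon\in(0,1)$ fixed. There is a noise with marginal law $H$ that imitates $H_1(\ell)$ and is a function of a stationary Markov chain with $\|\mathsf P^k\|\le Ce^{-\gamma k}$ for all $k$. The constant $C$ does not depend on $n$.

Here we begin with a chain whose output is exactly IID. In some rare states it remembers that its recent past looks like half a segment. In others it knows that its near future does. A small change to the kernel connects the first kind of state to the second, and so produces whole segments.

IID noise lies in every class. Also, $\ell_M>\ell_0$ can hold for large $n$ only in setting (A), and then $\ell_M=\min\{\log(n)/\gamma,2\ell_0\}$. Theorems 1–4 therefore give the following result.

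**Corollary 1.** Assume (A) or (B), and condition (3), and fix $\varepsilon\in(0,1)$. For each of the four classes, the minimax sum of the type I and type II errors for $H_0$ against $H_1(\ell)$ tends to 0 if $\ell\ge(1+\varepsilon)\ell^*$. It tends to 1 if $\ell\le(1-\varepsilon)\ell^*$, even when $H$, $\mu$ and $\ell$ are known.

### 3.2. Comparison with the local median boundary

In setting (B), polynomial $\rho$-mixing gives the boundary $\mu^2\ell=4\log(n)/\mathcal I$. This exceeds $\log(n)/\{2h(0)^2\}$ exactly when the efficiency $4h(0)^2/\mathcal I$ of the median exceeds $\frac12$. The efficiency is $2/\pi$ for normal noise, $3/4$ for logistic noise and $8/\pi^2$ for Cauchy noise.

For these distributions, therefore, no procedure can keep the detection boundary of Cai *et al.* (2012) while being valid under polynomial $\rho$-mixing, however large the exponent. For standard normal noise, their $\pi\log(n)$ must rise to $4\log(n)$. Under $\phi$-mixing at the same rate it can instead be lowered to $2\log(n)$.

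## 4. Conclusion and further discussion

The cost of robustness to dependence is governed by the kind of mixing as well as its rate. Polynomial $\rho$-mixing doubles the required length, whereas $\phi$-mixing at a logarithmic rate satisfying condition (2) costs nothing. For hidden Markov noise there is no loss exactly when $\gamma\ge D$, and reversibility removes the loss for every $\gamma>0$.

The level is required uniformly over the class, and the imitating noise depends on $n$. The upper bounds assume a common height and IID noise under the alternative. The lower bounds remain valid for any larger alternative. We have not determined the boundary for hidden chains under the one-step condition $\|\mathsf P\|\le e^{-\gamma}$, since the constant in theorem 4 depends on $\varepsilon$. Nor have we treated the identification of segments.

## Appendix A: Proofs

Constants $C$ do not depend on $n$ or on the member of the null class. We use three published facts.

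(F1) $\rho(k)\le2\phi(k)^{1/2}$ (see Bradley (2005)).

(F2) Suppose that the $\rho$-mixing coefficients of a stationary sequence $(V_t)$ are bounded by a non-increasing $\bar r$ with $\sum_i\bar r(2^i)<\infty$. Then $\operatorname{var}(\sum_{t\le T}V_t)\le CT\operatorname{var}(V_1)$, where $C$ depends only on $\bar r$ (Ibragimov, 1975; Peligrad, 1982).

(F3) For countably many independent pairs $(V_t^-,V_t^+)$, the maximal correlation between $(V_t^-)_t$ and $(V_t^+)_t$ is the supremum of the maximal correlations of the pairs (Csáki and Fischer, 1963; see Bradley (2005)).

### A.1. Proof of lemma 1

For inequality (5), drop the middle $j$ bins and use the definition of $\rho$. In the Markov classes, $\rho(jm)\le\|\mathsf P^{jm}\|\le\theta_j$. For inequality (6), drop bin $i+1$ and use the definition of $\phi$.

In the Markov classes let $E_k$ be the event that bins $1,\dots,k$ are high, and put
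$$f_k(x)=P(E_k\mid S_{km}=x),\qquad f'_k(x)=P(E_k\mid S_0=x).$$
Both have mean $p_k$. Let $\mathsf P^*$ be the adjoint kernel. Dropping the last bin gives $0\le f_{k+1}\le(\mathsf P^*)^mf_k$, so $\|f_{k+1}\|_2\le p_k+\theta_1\|f_k\|_2$. Since $\|f_1\|_2\le1=p_0$, induction gives
$$\|f_{i+1}\|_2\le\sum_{k=0}^i\theta_{i-k}p_k.$$
The same bound holds for $f'_{i+1}$. By the Markov property, $p_{2i+2}=\langle f_{i+1},f'_{i+1}\rangle$, and inequality (7) follows.

If the chain is reversible then $f_i=f_i'$, because $E_i$ is invariant under reflection of $\{0,\dots,im\}$. Hence $p_{2i}=\|f_i\|_2^2$, and
$$p_{2i+j}\le\langle f_i,\mathsf P^{jm}f_i\rangle\le p_i^2+\theta_jp_{2i}.$$

### A.2. Proof of lemma 2

In setting (A), part (b) is the law of large numbers. The variational formula for $D$ gives a bounded $\psi$ with
$$E\psi(\xi_1+\mu)-\log Ee^{\psi(\xi_1)}>(1-\delta/2)D.$$
By bounded approximation in $L^1(H+H_\mu)$ we may take $\psi$ from the list. Put $z_n=E\psi(\xi_1+\mu)-\delta D/2$. The two bounds in part (a) are the exponential Markov inequality and Hoeffding's inequality.

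In setting (B), let $\psi_0=-h'/h$. Integration by parts gives $E\psi_0(\xi_1)=0$ and $E\psi_0'(\xi_1)=\mathcal I$. Moreover,
$$\log\Lambda(\xi_1+\mu)=\mu\psi_0(\xi_1)+\mu^2\int_0^1(1-u)\,\psi_0'(\xi_1+u\mu)\,du.$$
This has mean $\{1+o(1)\}D$ and variance $O(D)$, so part (b) follows from Chebyshev's inequality.

Choose $\psi$ in the list so close to $\psi_0$ in $L^2(H)$ that $c=E(\psi\psi_0)(\xi_1)>0$ and $c^2/\operatorname{var}\psi(\xi_1)>(1-\delta/2)\mathcal I$. Then $E\psi(\xi_1+\mu)=E\psi(\xi_1)+c\mu+o(\mu)$. Put $z_n=E\psi(\xi_1)+(1-\delta/4)c\mu$. Bernstein's and Hoeffding's inequalities give part (a).

### A.3. Proof of theorem 1

Fix $\psi$ and $m$. In the Markov classes, $m\ge\log(n)/J^2$ implies that $\theta_1\le n^{-c}$ for some $c>0$ and large $n$. By (F1), (F2) and condition (2), in all four classes
$$\operatorname{var}N_j(z)\le C\,EN_j(z),\qquad j\le3J,\tag{9}$$
uniformly in $z$ and $m$. The counts are monotone in $z$. Each union over $z$ below is thus a union of nested events, and its probability is the supremum of their probabilities.

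Let $\mathcal Z=\{z:p_j(z)\le n^{-j/J}\text{ for }1\le j<J\}$. If $p_j(z)>n^{-j/J}$ for some $j<J$, then $EN_j(z)\ge Tn^{-j/J}/2\ge n^{1/J}/(4L)$. By inequality (9) and Chebyshev's inequality, the probability that some regular $z$ lies outside $\mathcal Z$ is at most $CLn^{-1/J}$.

On $\mathcal Z$ we have $p_i\le\bar p_i$ for all $i$. By lemma 1 and a union bound, step 2 rejects at some $z\in\mathcal Z$ with probability at most $3Jn^{-1/(2J)}$.

For step 3, put $\eta=n^{-1/J}+\theta_1$, which tends to 0 uniformly in $m$. Inequalities (5) and (6) give $EN_{K_0}(z)\le\eta\,EN_J(z)$ on $\mathcal Z$. Let $v=\eta^{-1/2}$. On the part of $\mathcal Z$ where $EN_J\le v$, Markov's inequality bounds the probability of a rejection by $\eta v$.

On the part where $2^{i-1}v<EN_J\le2^iv$, with $i\ge1$, a rejection requires
$$N_J(z)<2^{i-2}v\qquad\text{or}\qquad N_{K_0}(z)\ge2^{i-2}v/(5J).$$
Once $\eta\le1/(40J)$, inequality (9) bounds the probability of each of these, for some $z$ in this part, by $C/(2^iv)$. Summing over $i$ shows that step 3 contributes at most $C\eta^{1/2}$.

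There are $O(1)$ pairs $(\psi,m)$ in each dyadic range of $m$, and $O\{\log(n)\}$ in all. The terms that are negative powers of $n$ therefore sum to $o(1)$. In the mixing classes, the remaining terms sum to at most a constant times the tail of series (2) over $2^i\ge\log(n)/(2J^2)$. This also tends to 0.

### A.4. Proof of theorem 2

Take $\delta=\varepsilon/20$, and take $\psi$ and $z_n$ from lemma 2. For large $J$, and then large $n$, the procedure uses this $\psi$ and some $m$ with
$$(1+3\delta)\ell_0/J\le m\le(1+4\delta)\ell_0/J.$$
Put $z=(m-1)z_n$. A bin that meets no segment is high with probability at most $n^{-(1+\delta)/J}$. A bin inside a segment fails to be high with probability at most $n^{-c}$ for some $c>0$. Only $n^{o(1)}$ bins meet segments, so
$$EN_j(z)\le Tn^{-(1+\delta)j/J}+n^{o(1)}=o(Tn^{-j/J}),\qquad 1\le j<J.$$
Hence, with probability tending to 1, the threshold $z$ is regular, every bin inside a segment is high, and every run of $J$ high bins meets a segment. We work on this event.

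A segment contains $b\ge\ell/m-2$ whole bins. It meets at most $b+J+1$ runs of length $J$. If $b\ge K_0$, it contains $b-K_0+1\ge(b+J+1)/(5J)$ runs of length $K_0$. The test therefore rejects if $(K+2)m\le\ell$, where $K$ is either $K_0$ or a forbidden length. We verify this in each case.

(i) *The class $\mathcal N_\phi$.* Here $K_0m\le(1+4\delta)\ell_0+O(\ell_0/J)$, which suffices.

(ii) *The class $\mathcal N_\rho$ or $\mathcal N_M$, with $\ell^*\ge(2-\varepsilon/2)\ell_0$.* Here $\ell\ge(2+\varepsilon)\ell_0$, whereas $K_0m\le(2+8\delta)\ell_0+O(\ell_0/J)$.

(iii) *The class $\mathcal N_\rho$ otherwise.* Let $k$ attain the minimum in expression (4), and write $\ell_\rho=k+2v\ell_0$. Then $k\ge1$, $\frac12\le v<1-\varepsilon/4$ and $r(k)\le n^{v-1}$. Take $i=\lceil vJ\rceil+1$, which is less than $J$ for large $J$, and $j=\lceil k/m\rceil$. The bound from inequality (5) is at most $2n^{-1-1/J}$. Put $K=2i+j$.

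In the last two cases let $x=\min(1,\gamma/D)$. It is bounded away from 0, and $\theta_1\le n^{-x/J}$ for large $n$.

(iv) *The class $\mathcal N_M$ otherwise.* Here $\ell_M=\ell_0/x$. Take $i=\lceil(J+1)/(2x)\rceil$. Every term $\theta_{i-k}\bar p_k$ is at most $n^{-(J+1)/(2J)}$, so the bound from inequality (7) is at most $(i+1)^2n^{-1-1/J}$. Put $K=2i+2$.

(v) *The class $\mathcal N_R$.* Take $i=\lceil(J+1)/2\rceil$ and $j=\lceil2/x\rceil$. The bound from inequality (8) is at most $2n^{-1-1/J}$. Put $K=2i+j$.

In cases (iii)–(v), $Km\le(1+4\delta)\ell^*+O(\ell_0/J)$. For large $J$ and $n$ it follows that $K\le3J$, that $K$ is forbidden and that $(K+2)m\le\ell$.

### A.5. Proof of theorem 3

Fix $\delta=\varepsilon/20$ and an integer $J\ge16/\varepsilon$. Put
$$d=\lfloor(1-3\delta)\ell_0/J\rfloor,\qquad K=\lceil\ell/d\rceil\le3J,\qquad\eta=n^{-\delta/J},\qquad M=2n^{(1-\delta)/J}.$$
Let $G$ be $H_\mu^d$ conditioned on its likelihood ratio with respect to $H^d$ being at most $n^{(1-2\delta)/J}$. By lemma 2(b), $\|G-H_\mu^d\|_{\rm TV}\to0$. Choose $\lambda\to\infty$ so slowly that $\lambda\le\min\{\bar q/3,\log(n)\}$ and $\lambda\|G-H_\mu^d\|_{\rm TV}\to0$. Put $\nu=\lambda/n$.

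*Step 1: construction.* A *block* consists of a binary flag and $d$ real values. It is *open* if its flag is 1. Consider the block laws $P_0=\text{Bernoulli}(\eta)\otimes H^d$ and $Q=\text{Bernoulli}(1)\otimes G$. For large $n$, $dQ/dP_0\le M$.

A *tile* consists of $K$ blocks. Let $1+u_i$ be $dQ/dP_0$ evaluated at block $i$, and put $u_A=\prod_{i\in A}u_i$ for $A\subseteq\{1,\dots,K\}$. Under $P_0^K$ the $u_A$ are orthogonal, and
$$|u_A|\le M^{|A|},\qquad\|u_A\|_2^2\le M^{|A|},\qquad\|u_A\|_1\le2^{|A|}.$$
Define
$$f=1+\nu\sum_{|A|>J}u_A=1+\nu\prod_{i=1}^K(1+u_i)-\nu\sum_{|A|\le J}u_A.\tag{10}$$
Since $\nu M^J=2^J\lambda n^{-\delta}\to0$, we have $f\ge\frac12$ for large $n$. Thus $f$ is a probability density with respect to $P_0^K$. Under $f$, any $J$ or fewer blocks are independent with law $P_0$.

For each $t\in\mathbb Z$, lay an independent tile with density $f$ on the sites $t+1,\dots,t+Kd$. Take also an independent IID background sequence with law $H$. If exactly one open block covers site $i$, let $\xi_i^*$ be its value there. Otherwise let $\xi_i^*$ be the background value. The sequence $\xi^*$ is stationary.

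If $f$ were 1, then $\xi^*$ would be IID with law $H$, as is seen by conditioning on the flags. The same is therefore true on any set of sites that meets at most $J$ blocks of each tile. This covers pairs of sites and intervals of length $(J-1)d\ge(1-\varepsilon)\ell_0$. If $\ell\le(1-\varepsilon)\ell_0$, then $K\le J$ and $f=1$.

*Step 2: imitation.* Let $f_1=1-\nu+\nu\prod_i(1+u_i)\ge\frac12$. By equation (10) and orthogonality,
$$\int\frac{(f-f_1)^2}{f_1}\,dP_0^K\le2^{K+1}\nu^2M^J=o(1/n).$$
At most $2n$ tiles meet $\{1,\dots,n\}$. Replacing $f$ by $f_1$ in all of them changes the law by $o(1)$ in total variation.

Under $f_1$, each tile is independently *planted*, meaning drawn from $Q^K$, with probability $\nu$. Otherwise it is drawn from $P_0^K$. With probability tending to 1, between 1 and $3\lambda$ of these tiles are planted, and they all lie inside $\{1,\dots,n\}$. The probability that an open block of another tile meets a planted tile is $O(\lambda d\eta)=o(1)$.

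On the remaining event, given the planted positions and all the flags, $\xi^*$ has independent blocks of law $G$ on the planted tiles and is IID with law $H$ elsewhere. Replacing $G$ by $H_\mu^d$ costs $o(1)$. The result is model (1) with disjoint segments of length $Kd\in[\ell,L]$.

*Step 3: maximal correlation.* We may assume that $K>J$. Fix a lag $j\ge1$. Call the sites $i\le0$ the past and the sites $i\ge j$ the future. A tile that meets both has at most $K+2-j/d$ blocks not contained in the gap $\{1,\dots,j-1\}$.

If $K+2-j/d\le J$, those blocks are independent. Also $j\ge3d$, so no block meets both sides. Hence $\rho(j)=0$. For the other lags we claim that, uniformly in $j$,
$$\rho(j)\le n^{-1+(K+3-j/d)/(2J)+o(1)}.\tag{11}$$

Call a block *crossing* if it covers both 0 and 1. There are fewer than $Kd$ crossing blocks, and they belong to different tiles. Order them by their left end points, breaking ties in a fixed way. Let $\Gamma$ record which are the first two and the last two open crossing blocks, or all the open ones if there are fewer than four. It has three properties.

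* The crossing blocks that cover a given site form an initial or a final part of the order. Hence the crossing flags affect $\xi^*$ only through $\Gamma$.
* Each possible event $\{\Gamma=y\}$ sets at most four flags to 1, sets some to 0 and leaves the others free. The tiles are therefore independent given $\Gamma$.
* For each possible $y$, $P(\Gamma=y)\ge\eta^4(1-\eta)^{Kd}\ge\eta^4/2$.

Let $F$ and $F'$ be functions of the past and the future of $\xi^*$, with mean 0 and variance 1. Then
$$E(FF')=E\operatorname{cov}(F,F'\mid\Gamma)+\operatorname{cov}\{E(F\mid\Gamma),E(F'\mid\Gamma)\}.\tag{12}$$

For the first term, condition on $\Gamma=y$ and consider one tile that meets both sides. Let $V^-$ consist of its values in the past and the flags of its non-crossing blocks that meet the past. Define $V^+$ likewise for the future. Let $E_0$ denote expectation under $P_0^K$, with the same conditioning on the crossing flag. The flag has the same marginal law under both measures, so the conditional law of the tile still has density $f$ relative to this one.

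Under $E_0$, the blocks are independent, and so are $V^-$ and $V^+$. The conditional mean of $u_A$ given $(V^-,V^+)$ vanishes if $A$ contains a block in the gap. Every other non-crossing factor has $L^2$-norm at most $M^{1/2}$, and the crossing factor is bounded by $M$. Hence
$$\zeta:=\big\|E_0(f-1\mid V^-,V^+)\big\|_2\le2^K\nu M^{(K+3-j/d)/2}.$$
Let $g(V^-)$ and $g'(V^+)$ have mean 0 and variance 1 under the conditional law of the tile. Since $f\ge\frac12$, we have $E_0g^2\le2$, and so $|E_0g|=|E_0\{(f-1)g\}|\le\sqrt2\,\zeta$. The same holds for $g'$. Their correlation is therefore bounded by
$$|E_0g\,E_0g'|+|E_0\{(f-1)gg'\}|\le2\zeta^2+2\zeta.$$
As it is also at most 1, it is at most $4\zeta$. By (F3) and the Cauchy–Schwarz inequality, the first term of equation (12) is at most $4\zeta$ in absolute value, with $\zeta$ replaced by its bound.

For the second term, replace $f$ by 1 in the $O(d)$ tiles that meet $\{-d,\dots,d\}$. This costs $O(d\nu)$ in total variation. The crossing flags now only select which values are read at sites in $\{-d,\dots,d\}$. All values available there are IID and independent of everything else. So $\xi^*$ and $\Gamma$ are independent in the modified model.

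In the original model it follows that $\Delta_y=P(\Gamma=y\mid\xi^*)-P(\Gamma=y)$ satisfies $\sum_yE|\Delta_y|\le Cd\nu$. Since $|\Delta_y|\le1$,
$$\operatorname{var}E(F\mid\Gamma)=\sum_y\frac{\{E(F\Delta_y)\}^2}{P(\Gamma=y)}\le C\eta^{-4}d\nu=n^{-1+4\delta/J+o(1)}.$$
The same holds for $F'$. As $(K+3-j/d)/(2J)>\frac12>4\delta/J$, inequality (11) follows.

*Step 4: membership of the class.* Let $j$ satisfy $K+2-j/d>J$, and put $x=(K+3)d-j$. Then $(1-4\delta)\ell_0\le Jd<x\le2\ell_0$. Since $(K+3)d\le\ell+4d\le\ell_\rho-3\varepsilon\ell_0/4$,
$$\ell_\rho-j\ge x+3\varepsilon\ell_0/4>\ell_0.$$
Expression (4) then forces $2\log\{nr(j)\}/D\ge\ell_\rho-j$. Hence
$$r(j)\ge n^{-1+x/(2\ell_0)+3\varepsilon/8}.$$
By inequality (11),
$$\rho(j)\le n^{-1+x/(2Jd)+o(1)}\le n^{-1+x/(2\ell_0)+\varepsilon/4+o(1)}.$$
Thus $\rho(j)\le r(j)$ for all $j\ge1$ when $n$ is large.

### A.6. Proof of theorem 4

Put $\beta=\max(\gamma,D/2)$, $s=\exp\{-(2+\varepsilon)\beta\}$ and $w=\lceil(1-\varepsilon)\log(n)/(2\beta)\rceil$. Then $\ell\le2w\le L$ for large $n$, and
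$$s<e^{-D},\qquad s^{1/2}<e^{-\gamma},\qquad s^{-w}\le Cn^{1-\varepsilon/2}.\tag{13}$$
Let $B\ge3$ be an integer, to be chosen in step 3 independently of $n$.

*Step 1: a chain with IID output.* Take IID inputs $\omega_i=(Z_i,W_i,U_i)$ with independent components. Here $Z_i$ has law $H$, $U_i$ is uniform on $(0,1)$, and $W_i$ equals $1,-1,0$ with probabilities $1/B,1/B,1-2/B$. Define
$$\chi_i=\min\Big\{1,\ s\prod_{|j-i|\le B}\Lambda(Z_j)^{1/(2B+1)}\Big\},\qquad 
c_i=\operatorname{sign}\Big(\sum_{|j-i|\le B}W_j\Big)\mathbf 1\{U_i\le\chi_i\}.$$
Call $c_i\in\{-1,0,1\}$ the *colour* of site $i$. Since $E\Lambda(Z_1)^x\le1$ for $0\le x\le1$,
$$P(c_1\cdots c_k\ne0)\le E(\chi_1\cdots\chi_k)\le s^k.\tag{14}$$

Let $R_t^-$ be the number of consecutive sites of colour $1$ counted backwards from $t-B$. Let $R_t^+$ be the number of consecutive sites of colour $-1$ counted forwards from $t+B$. The state $S_t$ consists of $R_t^-$, $R_t^+$ and the inputs on the interval
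$$[\,t-2B-R_t^-,\ t+2B+R_t^+\,],$$
indexed relative to $t$.

The event that this interval takes a given value depends only on the inputs within it. Given $S_t$, the inputs outside it are therefore IID. Both end points are non-decreasing in $t$. So later states are determined by $S_t$ and the inputs to its right, and earlier states by $S_t$ and the inputs to its left. Hence $(S_t)$ is a stationary Markov chain. Write $\mathsf P$ for its kernel and $\Pi$ for its stationary law. The output $Z_t$ is a function of $S_t$.

*Step 2: contraction.* Let $k\ge8B$, and let $F(S_0)$ and $F'(S_k)$ have mean 0 and variance 1. Put $F_i=F\mathbf 1\{R_0^+=i\}$ and $F'_j=F'\mathbf 1\{R_k^-=j\}$. Then $F_i$ depends on inputs up to $i+2B$, and $F_j'$ on inputs from $k-2B-j$ onwards. Consequently
$$E(FF')=\sum_{i+j\ge k-4B}\{E(F_iF_j')-EF_i\,EF_j'\}.$$
By inequality (14), $|EF_i|\le s^{i/2}\|F_i\|_2$, and likewise for $F_j'$. By the Cauchy–Schwarz inequality, the products of means sum to at most $Ck^{1/2}s^{k/2}$ in absolute value.

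Consider next the $O(k)$ pairs with $k-4B\le i+j\le k$. The event $\{R_k^-=j\}$ forces colour 1 on $[i+3B+1,k-B]$, and these colours are independent of $F_i$. Thus
$$\|F_i\mathbf 1\{R_k^-=j\}\|_2\le s^{(k-4B-i)/2}.$$
Symmetrically, $\|F'_j\mathbf 1\{R_0^+=i\}\|_2\le s^{(k-4B-j)/2}$. It follows that $|E(F_iF_j')|\le s^{(k-8B)/2}$.

Finally let $i+j>k$. If $i,j\ge1$, two runs of opposite colour would overlap, so $F_iF_j'=0$. The terms with $j=0$ sum in absolute value to at most
$$\|F_0'\mathbf 1\{R_0^+\ge k-4B\}\|_2\le s^{(k-4B)/2},$$
because the two factors are independent. The terms with $i=0$ are symmetric.

We conclude that $\|\mathsf P^k\|\le Cks^{k/2}$. By expression (13) there is a fixed $k_0$ with
$$\|\mathsf P^{k_0}\|\le\tfrac12e^{-\gamma k_0}.\tag{15}$$

*Step 3: states that carry half a segment.* Let $\mathcal K=\{1-w+B,\dots,-B\}$. Let $\varpi$ be the probability that $\sum_{|j-i|\le B}W_j>0$ for all $i\in\mathcal K$. Cover $\{1-w,\dots,0\}$ by $\lceil w/B\rceil$ adjacent groups of $B$ sites. The event holds if each group has exactly one $W_j=1$ and no $W_j=-1$. For one group this has probability $(1-2/B)^{B-1}\ge\frac19$. Hence $\varpi\ge9^{-\lceil w/B\rceil}$.

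Define, with $0/0=0$,
$$a_0=\mathbf 1\{c_i=1\text{ for all }i\in\mathcal K\}\ \frac{\prod_{j=1-w}^0\Lambda(Z_j)}{\varpi\prod_{i\in\mathcal K}\chi_i}.$$
This is a function of $\omega_{1-w},\dots,\omega_0$. It is also a function of $S_0$, which determines the indicator and stores those inputs whenever the indicator is 1. Further,
$$E\{a_0\mid(Z_j)_j\}=\prod_{j=1-w}^0\Lambda(Z_j).$$
Weighting by $a_0$ therefore shifts $Z_{1-w},\dots,Z_0$ by $\mu$ and leaves the inputs at other sites unchanged.

Under the weighted law, the ergodic theorem gives
$$w^{-1}\log a_0\le D-E_\mu\log\chi_0+\log(9)/B+o_P(1),$$
where $E_\mu$ refers to IID $Z_j$ of law $H_\mu$. Since $\log s+D<0$, the law of large numbers in $L^1$ gives $E_\mu\log\chi_0\to\log s+D$ as $B\to\infty$. By expression (13), we can thus fix $B$ so that $a_0\le n^{1-\varepsilon/3}$ with weighted probability tending to 1.

Let $a$ be $a_0\mathbf 1\{a_0\le n^{1-\varepsilon/3}\}$, normalized to have mean 1. Then $\|a-a_0\|_1\to0$ and $a\le2n^{1-\varepsilon/3}$. Reversing time and the sign of the colours gives functions $b_0$ and $b$ of $S_0$ with the same properties. They depend on $\omega_0,\dots,\omega_{w-1}$, and weighting by $b_0$ shifts $Z_0,\dots,Z_{w-1}$.

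*Step 4: joining the halves.* Choose $\lambda\to\infty$ with $\lambda\le\min\{\bar q/3,\log(n)\}$ and $\lambda\|a-a_0\|_1\to0$. Put $\nu=\lambda/n$ and $\kappa=2\lambda n^{-\varepsilon/3}$, so that $\nu a\le\kappa$ and $\nu b\le\kappa$. Define
$$\tilde{\mathsf P}(x,dy)=\{1-\nu a(x)-\nu b(y)\}\,\mathsf P(x,dy)+\nu\,a(x)b(y)\,\Pi(dy)+\nu\,(\mathsf Pb)(x)\,(\mathsf P^*a)(y)\,\Pi(dy).\tag{16}$$
All three terms are non-negative for large $n$. Integrating over $y$ shows that $\tilde{\mathsf P}$ is a Markov kernel. Integrating over $x$ against $\Pi$ shows that it preserves $\Pi$.

The difference $\tilde{\mathsf P}-\mathsf P$ is a sum of four operators. Each has norm at most $\kappa$ on $L^2(\Pi)$, because $\|a\|_2^2\le\|a\|_\infty$ and $\|b\|_2^2\le\|b\|_\infty$. By inequality (15),
$$\|\tilde{\mathsf P}^{k_0}\|\le\tfrac12e^{-\gamma k_0}+4k_0\kappa\le e^{-\gamma k_0}$$
for large $n$. Hence $\|\tilde{\mathsf P}^k\|\le e^{\gamma k_0}e^{-\gamma k}$ for all $k$. Let $\xi^*$ be the output of the stationary chain with kernel $\tilde{\mathsf P}$. Its marginal law is $H$.

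*Step 5: imitation.* Label each of the $n-1$ transitions 0, 1 or 2, according to which term of equation (16) it uses. Call the transitions labelled 1 or 2 *cuts*. We compare the labelled path with an ideal model, in which the labels are IID with probabilities $1-2\nu,\nu,\nu$.

With probability tending to 1 in the ideal model, there are at most $3\lambda$ cuts, at least one has label 1, and they are more than $4w$ from each other and from the ends. We restrict attention to such label sequences.

Given the labels, the ideal model generates each piece $[u,v]$ between cuts from an independent copy of the original chain, weighted as follows.

* A cut on its left contributes $b(S_u)$ if its label is 1, and $a(S_{u-1})$ if its label is 2.
* A cut on its right contributes $a(S_v)$ if its label is 1, and $b(S_{v+1})$ if its label is 2.

The two weights depend on disjoint sets of inputs, so this defines a probability law. Replacing $a$ and $b$ by $a_0$ and $b_0$ changes it by $o(1)$ in total variation, over all pieces together. After that replacement, a cut with label 1 shifts the $w$ outputs on each side of it. A cut with label 2 affects only inputs outside the pieces, and so leaves the outputs unchanged. The ideal output is thus within $o(1)$ of a mixture of laws in $H_1(\ell)$, with segments of length $2w$.

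It remains to compare the two models. By the Markov property, averaging the label 2 weights given the states of the piece yields $(\mathsf P^*a)(S_u)$ and $(\mathsf Pb)(S_v)$. Equation (16) therefore shows that the true labelled path has density
$$\mathcal R=\prod_{t:\ \text{label }0}\frac{1-\nu a(S_t)-\nu b(S_{t+1})}{1-2\nu}$$
relative to the ideal one.

Each term $\nu\{a(S_t)+b(S_{t+1})\}$ is at most $2\kappa$. Those within $2w$ of a cut sum to $O(\lambda w\kappa)=o(1)$. In the ideal model the others have mean $2\nu$ and are $2w$-dependent. Their sum therefore has mean $2\lambda+o(1)$ and variance $O(nw\nu\kappa)=o(1)$. Taking logarithms and using $\lambda\kappa\to0$ gives $\mathcal R\to1$ in ideal probability.

The two laws are thus at total variation distance $o(1)$, and $\xi^*$ imitates $H_1(\ell)$.

## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1987) Deterministic simulation in LOGSPACE. In *Proc. 19th ACM Symp. Theory of Computing*, pp. 132–140.

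Alon, N., Goldreich, O. and Mansour, Y. (2003) Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, **88**, 107–110.

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018) Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Am. Statist. Ass.*, **113**, 789–801.

Arias-Castro, E., Donoho, D. and Huo, X. (2005) Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theor.*, **51**, 2402–2425.

Bradley, R. C. (2005) Basic properties of strong mixing conditions: a survey and some open questions. *Probab. Surv.*, **2**, 107–144.

Bradley, R. C. and Pruss, A. R. (2009) A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stoch. Processes Appl.*, **119**, 3300–3318.

Cai, T. T., Jeng, X. J. and Li, H. (2012) Robust detection and identification of sparse segments in ultrahigh dimensional data analysis. *J. R. Statist. Soc.* B, **74**, 773–797.

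Csáki, P. and Fischer, J. (1963) On the general notion of maximal correlation. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, **8**, 27–51.

Davis, R. A. and Mikosch, T. (2009) The extremogram: a correlogram for extreme events. *Bernoulli*, **15**, 977–1009.

Dette, H., Eckle, T. and Vetter, M. (2020) Multiscale change point detection for dependent data. *Scand. J. Statist.*, **47**, 1243–1274.

Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020) Bump detection in the presence of dependency: does it ease or does it load? *Bernoulli*, **26**, 3280–3310.

Erdős, P. and Rényi, A. (1970) On a new law of large numbers. *J. Anal. Math.*, **23**, 103–111.

Ibragimov, I. A. (1975) A note on the central limit theorem for dependent random variables. *Theor. Probab. Appl.*, **20**, 135–141.

Jeng, X. J., Cai, T. T. and Li, H. (2010) Optimal sparse segment identification with application in copy number variation analysis. *J. Am. Statist. Ass.*, **105**, 1156–1166.

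Köhne, J. and Mies, F. (2025) At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. *Preprint* arXiv:2506.05112.

Peligrad, M. (1982) Invariance principles for mixing sequences of random variables. *Ann. Probab.*, **10**, 968–981.
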